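# Clique Relaxations in Perfect Graphs: Approximation Limits for Weighted k-plexes and k-plex Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a perfect graph, the independent set inequalities of Balasundaram, Butenko and Hicks approximate the $k$-plex polytope within a factor $k$. This paper shows that the factor is optimal for every fixed $k\ge2$. On perfect graphs it is NP-hard to approximate within $k-\varepsilon$ either the maximum weight of a $k$-plex or the minimum number of $k$-plexes in a vertex partition. We also prove, without complexity assumptions, that some perfect graphs on $n$ vertices need linear extended formulations of size $2^{n^{\Omega(1)}}$, and semidefinite ones of superpolynomial size, to approximate the polytope within $k-\varepsilon$. When $k$ is part of the input, the weighted problem on perfect graphs has a randomized $O(\log^3n)$-approximation. It has no $(\log n)^{1-\varepsilon}$-approximation unless NP has quasi-polynomial time algorithms.

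**Keywords.** $k$-plex polytope; perfect graphs; independent set inequalities; defective coloring; hardness of approximation; extended formulations

## 1 Introduction

### 1.1 Cliques and Their Relaxations

A group in a network can be cohesive even though a few of its links are absent or unrecorded. The $k$-plex of Seidman and Foster [1978] models this by allowing each member up to $k-1$ non-neighbors in the group. Balasundaram et al. [2011] began the polyhedral study of the model. They introduced independent set, co-$k$-plex and hole inequalities, and used the first two in a branch-and-cut algorithm. They proposed several continuations, among them further classes of inequalities, a $k$-plex analogue of graph perfection, and the problem of partitioning a graph into few $k$-plexes.

Perfect graphs are the natural test for these proposals. For $k=1$, independent set inequalities describe the polytope of a perfect graph, and both the maximization and the partition problem are polynomially solvable. For $k\ge2$, the same tools lose a factor of at most $k$. A solution within this factor is obtained by ignoring the relaxation and returning a best clique, or a best partition into cliques. One would expect methods designed for $k$-plexes to do better. We show that, for fixed $k$ and in the worst case, efficient methods do not, either for the weighted problem or for partitioning, unless P = NP.

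### 1.2 k-plexes in Perfect Graphs

Much of the earlier work concerns the complement graph. There a 2-plex is called a *dissociation set*, a $k$-plex a *$(k-1)$-dependent set*, and a partition into $k$-plexes a *defective coloring*. Finding a largest such set is NP-hard in bipartite graphs [Yannakakis, 1981, Dessmark et al., 1993], although a ratio below 2 is achievable there [Hosseinian and Butenko, 2022]. Belmonte et al. [2022] proved that defective coloring is NP-hard in split graphs and in cographs.

On the polyhedral side, McClosky and Hicks [2009] studied integral systems for $k=2$. Dupont-Bouillard et al. [2025a,b] gave a polynomial algorithm and extended formulations for weighted co-2-plexes in a subclass of perfect graphs, the contraction perfect graphs. Dupont-Bouillard [2026] considered co-3-plexes in chordal graphs.

These results leave room for an approximation ratio independent of $k$ on all perfect graphs. We know of no earlier lower bound for this class that grows with $k$, or that is tight for any $k\ge2$.

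## 2 Background

Graphs are finite and simple, $n$ is the number of vertices of the input graph $G=(V,E)$, and $[k]=\{1,\dots,k\}$. Weights are nonnegative, and $w(S)=\sum_{v\in S}w_v$.

**Definition 1** *A set $S\subseteq V$ is a* co-$k$-plex *if $G[S]$ has maximum degree at most $k-1$. It is a* $k$-plex *if it is a co-$k$-plex of the complement $\bar G$.*

Let $P_k(G)$ be the convex hull of the incidence vectors of the $k$-plexes. Let $\omega_k(G,w)$ be the maximum weight of a $k$-plex, and let $\theta_k(G)$ be the minimum number of $k$-plexes that partition $V$. We omit the subscript when $k=1$. The *independent set relaxation* is
$$R_k(G)=\{x\in[0,1]^V: x(I)\le k\text{ for every independent set }I\}.$$

**Definition 2** *A convex set $R\supseteq P_k(G)$ is a* $\rho$-relaxation *of $P_k(G)$ if $w\cdot x\le\rho\,\omega_k(G,w)$ for all $x\in R$ and all $w\ge0$.*

We use the following standard facts [Lovász, 1972, Chvátal, 1975, Grötschel et al., 1988].

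- Comparability graphs, complements of bipartite graphs, and line graphs of bipartite multigraphs are perfect.
- Perfection is preserved by complementation, by gluing two graphs along a clique, and by substituting a perfect graph for a vertex.
- If $G$ is perfect, then $R_1(G)=P_1(G)$. A maximum weight clique and a minimum partition into cliques can be found in polynomial time.

The upper bounds are immediate consequences.

**Theorem 1** *Let $G$ be perfect. Then $R_k(G)$ is a $k$-relaxation of $P_k(G)$, and both $\omega_k(G,w)$ and $\theta_k(G)$ can be approximated within $k$ in polynomial time.*

PROOF. We have $R_k(G)\subseteq kR_1(G)=kP_1(G)\subseteq kP_k(G)$. A graph of maximum degree at most $k-1$ is $k$-colorable, so a $k$-plex is a union of $k$ cliques. This gives $P_k(G)\subseteq R_k(G)$, as well as $\omega\le\omega_k\le k\omega$ and $\theta_k\le\theta\le k\theta_k$. □

**Our contributions.** We show that all three guarantees in Theorem 1 are optimal for each fixed $k\ge2$. Theorem 2 treats algorithms, Corollary 1 treats classes of valid inequalities, and Theorem 3 gives unconditional bounds for extended formulations. All follow from one construction, described in Sec. 3.1. In Sec. 4 we let $k$ grow with the input and obtain polylogarithmic upper and lower bounds.

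The partition result is unweighted. The lower bounds for maximization use vertex weights, and we do not determine the best ratio for maximum cardinality.

### 2.1 Computational Complexity

It is hard to tell whether relaxing cliques gains almost the full factor $k$ or almost nothing. This remains so when the second alternative allows many more missing edges.

**Theorem 2** *Fix integers $K\ge k\ge2$ and $\varepsilon\in(0,1)$. There is a constant $m$ such that, for perfect graphs $G$ with $\theta(G)=m$ and integer weights $1\le w_v\le n$, it is NP-hard to distinguish between the following cases:*

1. *$\omega_k(G,w)\ge(k-\varepsilon)\,\omega(G,w)$ and $\theta_k(G)\le m/(k-\varepsilon)$;*
2. *$\omega_K(G,w)\le(1+\varepsilon)\,\omega(G,w)$ and $\theta_K(G)=m$.*

*In particular, approximating $\omega_k(G,w)$ or $\theta_k(G)$ on perfect graphs within any constant smaller than $k$ is NP-hard.*

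PROOF. See Appendix A. □

## 3 The k-plex Polytope

### 3.1 A Family of Perfect Graphs

It is easier to describe the complement of the graph we need. Fix $k\ge2$ and an arbitrary graph $H$ with vertex set $U$. Write $u\simeq v$ if $u$ and $v$ are equal or adjacent in $H$, and put $X=U^{k-1}$. Define a relation on $X\times[k]$ by
$$(y,i)\prec(z,j)\iff i<j,\quad y_l\simeq z_l\ \text{ for } i\le l<j,\quad y_l=z_l\ \text{ for all other } l.$$

This relation is transitive. If $(y,i)\prec(z,j)\prec(z',j')$, then the first step changes only coordinates in $[i,j)$ and the second only coordinates in $[j,j')$. No coordinate changes twice, so $(y,i)\prec(z',j')$.

Let $B$ be the comparability graph of $\prec$. Each *column* $C_y=\{y\}\times[k]$ is a clique of $B$.

Let $\Gamma_0$ have no vertices. For $h\ge1$, form $\Gamma_h$ from $B$ by adding, for each $y\in X$, a separate copy $\Gamma^y$ of $\Gamma_{h-1}$ and all edges between $\Gamma^y$ and $C_y$.

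Weights come from a probability distribution $\pi$ on $U$, extended to $X$ by $\pi(y)=\prod_l\pi(y_l)$. Define $w_h(y,i)=\pi(y)$, and give the copy in $\Gamma^y$ of a vertex $v$ of $\Gamma_{h-1}$ the weight $\pi(y)w_{h-1}(v)$. The graph itself does not depend on $\pi$.

A co-$k$-plex that enters a column must give up nearly all of the attached copy. The edges of $B$ make it possible to take two or more vertices from many columns only when $H$ has a heavy independent set. Using one coordinate per level, as in a butterfly network, keeps $B$ perfect whatever $H$ is. The recursion adapts the standard tree-like lower bound for defective coloring [Edwards et al., 2015]; see Norin et al. [2023] for its fractional version.

**Lemma 1** *The graph $\Gamma_h$ is perfect. It has $k(|X|+\dots+|X|^h)$ vertices, clique number $kh$, and total weight $kh$.*

PROOF. Add to $B$, for each $y$, a vertex with neighborhood $C_y$. This glues complete graphs along cliques, so the result is perfect. Substituting $\Gamma_{h-1}$ for the new vertices gives $\Gamma_h$, which is therefore perfect by induction.

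A clique of $B$ has at most $k$ vertices, and a clique meeting $\Gamma^y$ lies in $C_y\cup\Gamma^y$. Thus each step raises the clique number by exactly $k$. Since $\pi(X)=1$, it also raises the total weight by $k$. The vertex count follows from the recursion. □

Call a vertex set *full* if every component of the subgraph it induces is a clique on $k$ vertices. A full set is a co-$k$-plex.

**Lemma 2** *(1) For every independent set $T$ of $H$ there is a full set $S_h(T)$ in $\Gamma_h$, not depending on $\pi$, of weight*
$$k\Big(1-\big(1-\pi(T)^{k-1}\big)^h\Big).$$
*(2) If $H$ is $q$-colorable and $h\ge1$, then $\Gamma_h$ can be partitioned into at most $q^{k-1}+h-1$ full sets.*

PROOF. Let $T_1,\dots,T_{k-1}$ be independent in $H$. Distinct $y,z\in T_1\times\dots\times T_{k-1}$ have a coordinate with $y_l\not\simeq z_l$. Hence no edge joins $C_y$ to $C_z$.

(1) Put $S_0(T)=\emptyset$. Let $S_h(T)$ contain $C_y$ for each $y\in T^{k-1}$, and the copy of $S_{h-1}(T)$ in $\Gamma^y$ for each other $y$. No edge joins two of these pieces, so the set is full. With $p=\pi(T)^{k-1}$, its weight satisfies $g_0=0$ and $g_h=kp+(1-p)g_{h-1}$. This gives the formula.

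(2) Put $Q=q^{k-1}$. The products of color classes of $H$ color the columns with $Q$ colors so that no edge joins two columns of the same color. This settles $h=1$. For $h>1$, take a palette of $Q+h-1$ colors and use $Q$ of them on the columns in this way. Color each $\Gamma^y$ inductively with the $Q+h-2$ colors different from that of $C_y$. □

**Lemma 3** *Let $\eta$ be the maximum of $\pi(T)$ over the independent sets $T$ of $H$. For every $K\ge1$, each co-$K$-plex of $\Gamma_h$ has weight at most $1+hkK\eta$. For $h\ge1$, the maximum weight of an independent set of $\Gamma_h$ is exactly 1.*

PROOF. Let $f_h$ be the maximum weight of a co-$K$-plex of $\Gamma_h$, so $f_0=0$. Let $S$ attain $f_h$. Put $Y=\{y:S\cap C_y\ne\emptyset\}$ and, for $i\in[k-1]$,
$$A_i=\{y:(y,i)\in S\text{ and }(y,j)\in S\text{ for some }j>i\}.$$
The highest vertex of $S$ in a column is counted by $Y$, and each other one by exactly one $A_i$. Therefore
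$$w_h(S\cap V(B))=\pi(Y)+\sum_{i=1}^{k-1}\pi(A_i).$$

We claim that $\pi(A_i)\le K\eta$. Fix all coordinates except the $i$-th, and let $y^u$ be the tuple whose $i$-th coordinate is $u$. Put $W=\{u:y^u\in A_i\}$. For each $v\in W$ choose $j_v>i$ with $(y^v,j_v)\in S$.

If $u,v\in W$ are adjacent in $H$, then $(y^u,i)\prec(y^v,j_v)$. Distinct neighbors of $u$ in $W$ thus give distinct neighbors of $(y^u,i)$ in $S$. As $(y^u,i)\in S$, the graph $H[W]$ has maximum degree at most $K-1$. It is $K$-colorable, so $\pi(W)\le K\eta$. Averaging over the fixed coordinates proves the claim.

A single vertex of $H$ is independent, so every entry of $w_{h-1}$ is at most $\eta$. If $y\in Y$, some vertex of $S$ is adjacent to all of $\Gamma^y$. Then $S$ has at most $K-1$ vertices in $\Gamma^y$, of total weight at most $(K-1)\eta\,\pi(y)$. If $y\notin Y$, the part of $S$ in $\Gamma^y$ weighs at most $\pi(y)f_{h-1}$. Altogether,
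$$f_h\le\pi(Y)+(k-1)K\eta+(K-1)\eta+(1-\pi(Y))f_{h-1}\le\max\{1,f_{h-1}\}+kK\eta.$$
The first statement follows by induction.

When $K=1$, every $A_i$ is empty and $S$ avoids $\Gamma^y$ for $y\in Y$. The same computation then gives $f_h\le\max\{1,f_{h-1}\}$. The independent set $X\times\{1\}$ has weight 1. □

### 3.2 Valid Inequalities

Call a class of valid inequalities for $k$-plex polytopes *certifiable* if its members have encoding length polynomial in $n$ and membership is in NP. The independent set, co-$k$-plex and hole inequalities are certifiable, and so is any finite union of certifiable classes. No separation algorithm is required. The next argument follows Karp and Papadimitriou [1982].

**Corollary 1** *Fix $k\ge2$ and $1\le\rho<k$. Unless NP = coNP, no certifiable class, together with $0\le x\le1$, defines a $\rho$-relaxation of $P_k(G)$ for every perfect graph $G$.*

PROOF. Suppose such a class exists. Apply Theorem 2 with $K=k$ and with $\varepsilon$ so small that $\rho(1+\varepsilon)<k-\varepsilon$. In case 2, the optimum of the relaxation is below $(k-\varepsilon)\omega(G,w)$. By linear programming duality, at most $n$ members of the class and the variable bounds already imply this. These inequalities and their membership certificates can be checked in polynomial time. In case 1 no such inequalities exist. Hence the complement of an NP-complete problem is in NP. □

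### 3.3 Extended Formulations

A convex set has a *linear formulation of size $s$* if it is an affine image of a polyhedron defined by $s$ inequalities and any number of equations. It has a *semidefinite formulation of size $s$* if it is an affine image of an affine section of the cone of $s\times s$ positive semidefinite matrices. The formulation may depend on $G$ in any way and need not be efficiently computable.

**Theorem 3** *Fix $k\ge2$ and $1\le\rho<k$. There are $\gamma>0$ and an infinite family of perfect graphs $G$ of bounded independence number with the following property. Every linear formulation of a $\rho$-relaxation of $P_k(G)$ has size at least $2^{n^\gamma}$, and every semidefinite formulation of one has size $n^{\omega(1)}$.*

PROOF. See Appendix A. □

Because the independence number is bounded, $R_k(G)$ has polynomial size on these graphs. The required size therefore jumps from polynomial at ratio $k$ to $2^{n^\gamma}$ at ratio $\rho$. The co-$k$-plexes and holes of these graphs also have bounded size, so there are polynomially many of them. It follows unconditionally that the three families of Balasundaram et al. [2011] together have worst-case integrality gap exactly $k$ on weighted perfect graphs.

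## 4 Large Values of k

The restriction to fixed $k$ cannot simply be dropped. In this section $k$ is part of the input.

**Theorem 4** *There is a randomized polynomial-time algorithm that, given a perfect graph and $k$, finds with high probability a $k$-plex whose cardinality is within a factor $O(\log^2n)$ of the maximum. For maximum weight, the factor $O(\log^3n)$ can be achieved.*

We work in $\Gamma=\bar G$ and assume $k\le n$. Write $\Delta(A)$ for the maximum degree of $\Gamma[A]$, with $\Delta(\emptyset)=0$. By Lovász [1966], a set $A$ can be split in polynomial time into $\lceil(\Delta(A)+1)/k\rceil$ co-$k$-plexes: move single vertices between parts as long as this reduces the number of edges inside parts. Let SPLIT$(A)$ be a largest part.

The algorithm uses the procedure of Kleitman and Winston [1982]. Its analysis is related to the counting of independent sets by Alon and Rödl [2005].

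**Algorithm 1** (one trial, with a vertex order fixed in advance)

1. Put each vertex in a set $Z$ independently with probability $1/(2k)$. Find a maximum independent set $I$ of the perfect graph $\Gamma[Z]$.
2. Set $A=V$ and $F=\emptyset$. While $\Delta(A)\ge k$, let $v$ be the first vertex of maximum degree in $\Gamma[A]$. If $v\in I$, add $v$ to $F$ and delete $v$ and its neighbors from $A$. Otherwise delete only $v$.
3. Return the largest set among an arbitrary $k$-element set and the sets SPLIT$(A)$, for all $A$ that occurred in step 2.

PROOF OF THEOREM 4. We may assume $n\ge7$. Let $b\ge k$ be the size of the output. While $\Delta(A)\ge k$ we have $b\ge k|A|/(2\Delta(A)+2)$. Each addition to $F$ therefore deletes at least a fraction $k/(2b)$ of $A$, and so
$$|F|\le1+(2b/k)\ln n.$$
Running step 2 with $F$ in place of $I$ reproduces the same run. The final set $A$ is thus a function $A(F)$ of $F$ alone. It satisfies $|A(F)|\le b$ and $I\subseteq F\cup(A(F)\cap Z)$.

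For a fixed set $A$ we have $\mathbb E\,2^{|A\cap Z|}=(1+\frac1{2k})^{|A|}\le2^{|A|/k}$. By Markov's inequality,
$$|A(F)\cap Z|\le|A(F)|/k+(|F|+3)\log_2n\tag{1}$$
holds simultaneously for all independent sets $F$, except with probability at most $\sum_Fn^{-|F|-3}\le e/n^3\le1/(16n)$.

Let $S$ be a maximum co-$k$-plex. The expected number of isolated vertices of $\Gamma[S\cap Z]$ is at least $|S|/(4k)$, and this number never exceeds $|S|$. Hence $|I|\ge|S|/(8k)$ with probability at least $1/(8k)\ge1/(8n)$. With probability at least $1/(16n)$, both this bound and (1) hold, and then
$$\frac{|S|}{8k}\le|F|+\frac bk+(|F|+3)\log_2n=O\Big(\frac bk\log^2n\Big).$$
The best of $16n^2$ trials fails to meet this bound with probability at most $e^{-n}$.

For weights, discard the vertices lighter than $\max_vw_v/(2n)$, which loses at most half of the optimum. Divide the rest into $O(\log n)$ classes within which weights differ by a factor of at most 2. Apply the cardinality algorithm to each class and keep the heaviest result. □

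For the weighted problem, a power of the logarithm is unavoidable.

**Theorem 5** *Fix $\varepsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log N)^{O(1)}})$, no polynomial-time algorithm approximates $\omega_k(G,w)$ within $(\log n)^{1-\varepsilon}$ on perfect graphs when $k$ is part of the input.*

PROOF. See Appendix A. □

## 5 Conclusion & Future Work

For every fixed $k\ge2$, the independent set inequalities attain the best worst-case ratio that any polynomial-size linear or semidefinite formulation can attain for the $k$-plex polytope of perfect graphs. Unless P = NP, cliques also give the best constant ratio for the weighted $k$-plex problem and for $k$-plex partitioning on these graphs. An analogue of perfection that yields better guarantees must therefore exclude some perfect graphs. The constants in our reductions are very large, so the results do not bear on the usefulness of cuts on practical instances.

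The main remaining question concerns the maximum cardinality problem. Our lower bounds for maximization rely on weights of many different scales, and we do not know whether a ratio independent of $k$ is possible on perfect graphs without weights. It would also be of interest to close the gap between Theorems 4 and 5.

## Appendix A: Proofs

### A.1 Proof of Theorem 2

We reduce from the following problem.

**Theorem 6 (Khot, 2001)** *For every sufficiently large constant $q$, it is NP-hard to distinguish $q$-colorable graphs from graphs in which every independent set contains at most a fraction $q^{-(\log q)/25}$ of the vertices.*

Put $Q=q^{k-1}$, $h=Q^2$, $m=kh$ and $\eta_0=q^{-(\log q)/25}$. Since $m$ is polynomial in $q$, we can fix $q$ so large that Theorem 6 applies and
$$k(1-e^{-Q})\ge k-\varepsilon,\qquad \frac{kQ}{Q+1}\ge k-\varepsilon,\qquad m^2K\eta_0\le\varepsilon.$$

Given $H$, let $\pi$ be uniform, $G=\bar\Gamma_h$ and $w=w_h$. The construction takes polynomial time because $k$ and $h$ are constants. By Lemmas 1 and 3, the graph $G$ is perfect, $\theta(G)=w(V)=m$, and $\omega(G,w)=1$.

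Suppose $H$ is $q$-colorable. A largest color class $T$ has $\pi(T)^{k-1}\ge1/Q$. Lemma 2 gives
$$\omega_k(G,w)\ge k\big(1-(1-1/Q)^{Q^2}\big)\ge k-\varepsilon,\qquad \theta_k(G)\le Q^2+Q\le\frac m{k-\varepsilon}.$$

Suppose instead that every independent set of $H$ has measure at most $\eta_0$. Lemma 3 gives $\omega_K(G,w)\le1+mK\eta_0\le1+\varepsilon$. The parts of any partition have total weight $m$, so
$$\theta_K(G)\ge\frac m{1+mK\eta_0}\ge m-m^2K\eta_0>m-1.$$
Since $\theta_K(G)\le\theta(G)=m$, equality holds.

Finally, multiplying $w$ by $|X|^h$ makes all weights integers between 1 and $n$. □

### A.2 Proof of Theorem 3

We first state the results we use. The *nonnegative rank* of a nonnegative matrix is the least number of nonnegative rank-one matrices that sum to it. Its *psd rank* is the least $s$ for which its entries can be written as $\operatorname{tr}(A_iB_j)$ with positive semidefinite $s\times s$ matrices $A_i,B_j$. Both ranks are subadditive, and the psd rank is at most the nonnegative rank.

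Suppose a convex set has a linear (semidefinite) formulation of size $s$. Then every matrix of slacks of valid inequalities at points of the set has nonnegative (psd) rank at most $s+1$ [Yannakakis, 1991, Gouveia et al., 2013, Braun et al., 2015].

Let $q\ge4$ be a power of two and $t=q-1$. Let $\Pi\subseteq\{0,1\}^t$ be the Hadamard code, whose $q$ words list the values of a linear form on the nonzero vectors of $\mathbb F_2^{\log_2q}$. A *constraint* is a $t$-tuple of literals on distinct Boolean variables. It is satisfied when its vector of values lies in $\Pi$. An *instance* $\mathcal I$ is a multiset of constraints. Write $\mu_{\mathcal I}(C)$ for the relative frequency of the constraint $C$, and $\mathcal I(a)$ for the fraction of constraints satisfied by the assignment $a$.

**Theorem 7 (Kothari et al., 2017; Lee et al., 2015)** *Fix $q/2^t<s_0<c<1$. Let $M_\nu$ have a row for each instance $\mathcal I$ on $\nu$ variables with $\max_a\mathcal I(a)\le s_0$, a column for each $a\in\{0,1\}^\nu$, and entries $c-\mathcal I(a)$. Then $M_\nu$ has nonnegative rank $2^{\nu^{\Omega(1)}}$ and psd rank $\nu^{\omega(1)}$.*

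The first bound is Theorem 1.2 of Kothari et al. [2017], applied to the Sherali–Adams gaps of Benabbas et al. [2012] for pairwise independent predicates. The second is Theorem 1.6 with Proposition 1.13 of Lee et al. [2015], applied to the Lasserre gaps of Tulsiani [2009].

*Parameters.* Put $s_0=2q/2^t$, $\delta=q^{-(k-1)}$, $h=q^k$ and $D=h(k-1)$. Define
$$\Phi(\sigma)=k\big(1-(1-\delta\sigma^{k-1})^h\big),\qquad \beta=\rho\,(1+hk^22^{1-t}).$$
As $q\to\infty$, we have $\Phi(1)\ge k(1-e^{-q})\to k$ and $\beta\to\rho$. Fix $q$ with $\beta<\Phi(1)$ and $s_0<1/2$, and set
$$c=1-\frac{\Phi(1)-\beta}{kD}.$$
Then $s_0<1-1/D\le c<1$.

*The graph.* We take for $H$ the conflict graph of Feige et al. [1996] on all possible constraints, as in Bazzi et al. [2019]. Its vertices are the pairs $(C,b)$, where $C$ is one of the at most $(2\nu)^t$ constraints on $\nu$ variables and $b$ is one of the $q$ satisfying assignments to the variables of $C$. Two pairs are adjacent if they disagree on a variable.

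Let $G=\bar\Gamma_h$. By Lemma 1 it is perfect, has independence number $kh$, and has $n=\nu^{\Theta(1)}$ vertices. Let $R$ be a $\rho$-relaxation of $P_k(G)$ with a formulation of size $s$.

*Inequalities.* For a row $\mathcal I$ of $M_\nu$, put $\pi(C,b)=\mu_{\mathcal I}(C)/q$, and let $w_{\mathcal I}$ be the resulting weights on $G$. An independent set of $H$ contains at most one pair for each $C$, and its pairs extend to a common assignment. Its measure is therefore at most $s_0/q=2^{1-t}$. By Lemma 3 with $K=k$, the inequality $w_{\mathcal I}\cdot x\le\beta$ is valid for $R$.

*Points.* For an assignment $a$, let $T_a$ be the independent set of all pairs that agree with $a$. Let $x_a\in R$ be the incidence vector of $S_h(T_a)$, which does not depend on $\mathcal I$. Since $\pi(T_a)=\mathcal I(a)/q$, Lemma 2 gives $w_{\mathcal I}\cdot x_a=\Phi(\mathcal I(a))$. Hence the matrix
$$L(\mathcal I,a)=\beta-\Phi(\mathcal I(a))$$
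has nonnegative rank, or psd rank respectively, at most $s+1$.

*Removing the nonlinearity.* We add a correction of low rank, in the manner of Braun et al. [2018]. For $\xi\in\{0,1\}^{[h]\times[k-1]}$ define
$$\psi(\xi)=k\Big(1-\prod_{j=1}^h\Big(1-\delta\prod_{l=1}^{k-1}\xi_{jl}\Big)\Big)-\Phi(1)+k\sum_{j,l}(1-\xi_{jl}).$$
This function vanishes at the all-ones vector. At any other vector its three terms are at least $0$, $-k$ and $k$. Thus $\psi\ge0$.

Draw $D$ constraints $C_{jl}$ independently from $\mu_{\mathcal I}$, and let $\xi_{jl}$ indicate whether $a$ satisfies $C_{jl}$. By independence,
$$L'(\mathcal I,a):=\mathbb E\,\psi(\xi)=\Phi(\mathcal I(a))-\Phi(1)+kD\,(1-\mathcal I(a)).$$
Expand the expectation over the $D$-tuples of constraints. Each term is the product of $\prod_{j,l}\mu_{\mathcal I}(C_{jl})$, which depends only on the row, and a value of $\psi$, which depends only on the column. So $L'$ has nonnegative rank at most $(2\nu)^{tD}$.

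By the choice of $c$, we have $L+L'=kD\,M_\nu$. The relevant rank of $M_\nu$ is therefore at most $s+1+(2\nu)^{tD}$. Since $t$ and $D$ are constants and $n=\nu^{\Theta(1)}$, Theorem 7 gives both bounds for all large $\nu$. □

### A.3 Proof of Theorem 5

A *label cover* instance consists of a bipartite graph, a set of labels for each node, and a set of allowed label pairs for each edge. We use the following consequence of the PCP and parallel repetition theorems.

**Theorem 8 (Arora et al., 1998; Raz, 1998; Feige, 1998)** *Given a 3SAT formula of size $N$ and an integer $h\ge2$, one can construct in time $N^{O(\log h)}$ a label cover instance on a regular bipartite graph with the following property. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $1/h$ of the edges.*

The usual construction is biregular. Replacing the nodes of each side by a suitable common number of twins makes it regular without changing its value.

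Let the graph be $d$-regular with $\nu$ nodes on each side, and put $k=2d-1$. We again describe the complement of $G$.

*The graph.* A *link* is an edge $uv$ together with an allowed pair of labels for it. We say that the link is *at* $u$ and $v$ and *gives* them these labels. Make two links adjacent if they are at a common node. This is the line graph of a bipartite multigraph, so it is perfect.

For each node $u$, add a clique with one vertex $s_{u,a}$ for each label $a$ of $u$. Join $s_{u,a}$ to the links at $u$ that give $u$ a label other than $a$. The new clique and the clique of links at $u$ induce the complement of a bipartite graph, glued to the rest along the latter clique. The graph therefore remains perfect.

Let $\Lambda_0$ have no vertices. Obtain $\Lambda_j$ from the graph above by substituting a copy $\Lambda^{u,a}$ of $\Lambda_{j-1}$ for each $s_{u,a}$. Give each link weight $1/(d\nu)$, and multiply the weights in each copy by $1/(2\nu)$. Every $\Lambda_j$ is perfect, and all its weights are at most $1/(d\nu)$. Let $f_j$ be the maximum weight of a co-$k$-plex of $\Lambda_j$.

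*Satisfiable formulas.* Let the labeling $\ell$ satisfy every edge. Take the $d\nu$ links that agree with $\ell$. Each is adjacent to at most $2(d-1)=k-1$ of the others. Add an optimal co-$k$-plex in each of the $2\nu$ copies $\Lambda^{u,\ell(u)}$. These copies have no edges to one another or to the chosen links. Thus $f_j\ge1+f_{j-1}$, and $f_h\ge h$.

*Unsatisfiable formulas.* Let $S$ be a co-$k$-plex of $\Lambda_j$. Call a node $u$ *good* if there is a label $a$ such that every link of $S$ at $u$ gives it $a$, and $S$ avoids $\Lambda^{u,b}$ for all $b\ne a$. Assign such a label to each good node, and let $\lambda$ be the fraction of nodes that are not good.

The links of $S$ with two good ends lie on distinct satisfied edges, so they weigh at most $1/h$ in total. The copies at good nodes contribute at most $(1-\lambda)f_{j-1}$.

Now let $u$ be a node that is not good. The links at $u$ form a clique, so at most $k$ of them are in $S$. Suppose $S$ meets some $\Lambda^{u,a}$. Since $a$ does not make $u$ good, some vertex of $S$ is adjacent to all of $\Lambda^{u,a}$. Hence $S$ has at most $k-1$ vertices in this copy. Any one of them is adjacent to all the other copies at $u$, which together contain at most $k-1$ vertices of $S$.

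Thus $u$ accounts for fewer than $6d$ vertices of $S$, of total weight at most $6/\nu$. There are $2\nu\lambda$ such nodes, so
$$f_j\le\frac1h+12\lambda+(1-\lambda)f_{j-1}\le\frac1h+\max\{12,f_{j-1}\}.$$
It follows that $f_h\le13$.

*Size.* Take $h=\lceil(\log N)^{1/\varepsilon}\rceil$ and $G=\bar\Lambda_h$. The construction takes time $N^{O(h\log h)}$, which is quasi-polynomial, and $\log n=O(h^{1+\varepsilon}\log h)$. Hence $(\log n)^{1-\varepsilon}=o(h)$. For large $N$, an approximation within this factor distinguishes $f_h\ge h$ from $f_h\le13$, and so decides satisfiability in quasi-polynomial time. □
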